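# SECOND ORDER NECESSARY OPTIMALITY CONDITIONS WITHOUT CURVATURE TERM FOR ELLIPTIC BOUNDARY CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS ON THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neumann boundary control of a semilinear elliptic equation on a Lipschitz domain of any dimension. Besides box constraints on the control and finitely many equality and inequality constraints on the state, the state must lie between two continuous functions on a compact part of the boundary. We assume that, near the contact set, the control stays away from its bounds and acts nondegenerately, and that the data have some additional regularity there. We prove that the second order necessary condition of Casas and Tröltzsch then remains valid, with no curvature term and no hypothesis on the shape of the contact set. It holds in Fritz John form without any further constraint qualification, and with a single multiplier under a linear independence condition. For normal problems with bounded data, a control-affine equation and a strongly convex control cost, its strict form characterizes quadratic growth. An example shows that the assumption on the control cannot be omitted.

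**Key words.** Boundary control, semilinear elliptic equations, second order optimality conditions, pointwise state constraints, Lipschitz domains

**AMS subject classifications.** 49K20, 35J25

## 1. Introduction

This paper concerns second order necessary conditions for the boundary control of an elliptic equation with a nonlinear Neumann condition. We allow bounds on the control, finitely many state constraints of equality and inequality type, and pointwise bounds on the state along the boundary.

Without the last group of constraints, the problem was treated by Casas and Tröltzsch [10, Theorem 5.2]. Under a linear independence assumption, they proved that the second derivative of the Lagrange function is nonnegative in all bounded critical directions. Related results are due to Bonnans and Zidani [5] and Casas [7]. The most general one that we know for this type of constraints is that of Wachsmuth [19]. It requires only Robinson's qualification and lets the multiplier depend on the direction. For ordinary differential equations, see Bonnans and Osmolovskii [3]. All these results concern finitely many state constraints.

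For infinitely many constraints, Kawasaki [15] showed that the inequality must in general be weakened by a curvature term. The resulting conditions give information only in directions with a nonempty second order tangent set; see Bonnans and Shapiro [4] and, for elliptic equations, Kien, Nhu and Rösch [16]. Christof and Wachsmuth [11] obtained no-gap conditions through an abstract curvature functional, but left its study for pointwise state constraints open. The sufficient conditions of Casas, de los Reyes and Tröltzsch [9] contain no curvature term, and for Neumann controls they require dimension two; see also the recent discussion in [8]. Necessary conditions without curvature term are known for first order state constraints in evolution problems with finitely many junction points (Bonnans and Hermant [2]; Aronna, Bonnans and Kröner [1]).

We show that no curvature term is needed for state constraints on the boundary, provided that near the contact set the control bounds are uniformly inactive, the control acts nondegenerately, and the data satisfy a regularity condition. These are hypotheses (H1) and (H2) below. The domain is only Lipschitz, the dimension and the contact set are arbitrary, and the state bounds are only continuous. Both hypotheses are void when the pointwise state constraints are absent, so our main result, Theorem 5.3, contains [10, Theorem 5.2]. Its new content is the case of a nonempty contact set. Contact at interior points of the domain is not covered.

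The reason for the result is that the linearized equation maps $L^2(\Gamma)$ isomorphically onto $H^1(\Gamma)$, where one can truncate as in the polyhedricity theory of Mignot [18] and Haraux [13]. However, truncated states correspond to unbounded controls and may be discontinuous, whereas local optimality is tested in $L^\infty(\Gamma)$. The main work is to replace these controls by bounded ones with an error that is negligible at second order.

Section 2 contains estimates for the linear equation, and section 3 states the problem and the hypotheses. First order conditions are derived in section 4, and the main theorem in section 5. Section 6 discusses its sharpness.

## 2. State Equation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded open set with Lipschitz boundary $\Gamma$. We take $\Omega$ connected; otherwise the estimates of this section are applied to each of its finitely many components. The state equation is

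$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u)\ \text{ on }\Gamma. \tag{2.1}$$

As in [10], $b$ is measurable in $x$ and of class $C^2$ in $(y,u)$, with $b_y\le0$. For every $M>0$, its first and second derivatives are bounded on $\Gamma\times[-M,M]^2$, and $\sup_{|u|\le M}|b(\cdot,0,u)|\in L^p(\Gamma)$ for some $p>n-1$. Then the solution map $G:u\mapsto y_u$ is of class $C^2$ from $L^\infty(\Gamma)$ to $H^1(\Omega)\cap C(\bar\Omega)$ [10, Theorems 2.2 and 2.3].

We write $\|\cdot\|_p$ for the norm of $L^p(\Gamma)$, $|E|$ for surface measure, and $\Gamma(x,r)=\Gamma\cap B(x,r)$. For $x\in\Gamma$ and $r\le r_0:=25\operatorname{diam}\Omega$, the measure $|\Gamma(x,r)|$ is comparable to $r^{n-1}$. Neighborhoods and interiors of subsets of $\Gamma$ are relative to $\Gamma$. A function on $\Gamma$ is called smooth if it is the restriction of an element of $C_c^\infty(\mathbb R^n)$.

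Every $z\in H^{1/2}(\Gamma)$ is identified with the solution of $-\Delta z+z=0$ having this trace, and $\partial_\nu z$ refers to that solution. Given $\beta\in L^\infty(\Gamma)$ with $\beta\le0$, put

$$\Lambda z=\partial_\nu z-\beta z,\qquad S=\Lambda^{-1},\qquad N=(\partial_\nu)^{-1}.$$

The operator $\Lambda:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ is symmetric and coercive. The maximum principle gives $|Sv|\le N|v|$, and $S:L^p(\Gamma)\to C(\bar\Omega)$ is bounded for $p>n-1$ [10, Lemma 2.1].

We use two further known results. The first is Nečas' regularity theorem; see McLean [20, Theorem 4.24]. If $w\in H^1(\Omega)$ and $\Delta w\in L^2(\Omega)$, then $w|_\Gamma\in H^1(\Gamma)$ if and only if $\partial_\nu w\in L^2(\Gamma)$. Each of these two norms is controlled by the other one together with $\|w\|_{H^1(\Omega)}+\|\Delta w\|_{L^2(\Omega)}$. In particular,

$$S,\,N:L^2(\Gamma)\to H^1(\Gamma)\quad\text{are isomorphisms.} \tag{2.2}$$

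The second concerns the Neumann heat kernel $p_t(x,\xi)$ of $\Omega$. It is continuous on $\bar\Omega\times\bar\Omega$ and bounded for $t\ge1$. For $t\le1$ it is bounded above and below by expressions of the form $c_1t^{-n/2}e^{-c_2|x-\xi|^2/t}$; see Gyrya and Saloff-Coste [12, Theorem 3.10]. The kernel of $N$ is $\int_0^\infty e^{-t}p_t\,dt$. Hence, for $0\le v\in L^2(\Gamma)$,

$$C^{-1}Nv(x)\le\int_\Gamma\kappa(|x-\xi|)v(\xi)\,dS(\xi)\le C\,Nv(x) \tag{2.3}$$

in $\Omega$ and a.e. on $\Gamma$. Here $\kappa(r)=r^{2-n}$ if $n\ge3$, and $\kappa(r)=\log(e+1/r)$ if $n=2$. Consequently,

$$\|Nv\|_1+\|Nv\|_{L^1(\Omega)}\le C\|v\|_1,\qquad |Nv(x)|\le C_\delta\|v\|_1\ \text{ if }\operatorname{dist}(x,\operatorname{supp}v)\ge\delta, \tag{2.4}$$

and the same holds for $S$.

On a Lipschitz domain, even smooth boundary values may have unbounded normal derivatives. We control them by a weight. Let $T\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $-\Delta T+T=1$, so that $0\le T\le1$, and set

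$$\omega=1-\partial_\nu T\in L^2(\Gamma),\qquad \omega(E)=\int_E\omega\,dS.$$

Note that $N\omega=N1+1-T$ is bounded.

**LEMMA 2.1.** *We have $\omega\ge1$. Let $O\subset\Gamma$ be open and $A\subset O$ compact. If $z\in H^1(\Gamma)\cap L^\infty(\Gamma)$ coincides on $O$ with $\sigma\in C_c^\infty(\mathbb R^n)$, then*

$$|\partial_\nu z|\le C_{A,O}\left(\|z\|_\infty+\|\sigma\|_{C^2}\right)\omega\quad\text{a.e. on }A.$$

*Proof.* Suppose that $0\le w\in H^1(\Omega)$, $\Delta w\in L^2(\Omega)$ and $\partial_\nu w\in L^2(\Gamma)$. Then

$$\partial_\nu w\le0\quad\text{a.e. on }\{x\in\Gamma:w(x)=0\}. \tag{2.5}$$

To see this, use $\phi\,(1-w/\eta)^+$ with smooth $\phi\ge0$ in Green's formula, discard the nonpositive term containing $|\nabla w|^2$, and let $\eta\downarrow0$. The remaining volume integrals tend to zero, since $\nabla w$ and $\Delta w$ vanish a.e. on $\{w=0\}$. Taking $w=T$ gives $\omega\ge1$.

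Let $\hat\sigma$ solve $-\Delta\hat\sigma+\hat\sigma=0$ with trace $\sigma$. By comparison, $|\sigma-\hat\sigma|\le cT$ with $c=C\|\sigma\|_{C^2}$. Applying (2.5) to $cT\pm(\sigma-\hat\sigma)$ gives $|\partial_\nu\hat\sigma|\le C\|\sigma\|_{C^2}\,\omega$ on $\Gamma$.

Finally, take a smooth $\chi\ge0$ with $\chi=0$ on $A$ and $\chi=1$ on $\Gamma\setminus O$. Apply (2.5) to the solutions with traces $\|z-\sigma\|_\infty\chi\pm(z-\sigma)$, and use the preceding bound for $\sigma$ and $\chi$. □

The next lemma is a variant of classical estimates for harmonic measure; cf. Jerison and Kenig [14].

**LEMMA 2.2.** *For $x\in\Gamma$, let $\Phi_x(r)=\int_0^r\rho^{1-n}\omega(\Gamma(x,\rho))\,d\rho$. Then $\Phi_x(r)\to0$ as $r\to0$, uniformly in $x$, and*

$$\Phi_x(r)\le Cr^{2-n}\omega(\Gamma(x,r)),\qquad 0<r\le r_0.$$

*Proof.* Extend $T$ by zero. It is continuous on $\mathbb R^n$, and $\Delta T=(\omega-1)\,dS-(1-T)1_\Omega\,dx$. Put

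$$\Psi(r)=\frac1{|\mathbb S^{n-1}|}\int_0^r\rho^{1-n}\int_{\Gamma(x,\rho)}(\omega-1)\,dS\,d\rho,\qquad T^*(r)=\max_{\bar B(x,r)}T.$$

Since $T(x)=0$, Jensen's formula shows that the mean of $T$ over $\partial B(x,r)$ lies between $\Psi(r)-Cr^2$ and $\Psi(r)$. Since $\Delta T\ge-1$, the value of $T$ at any point exceeds its mean over a concentric ball of radius $r$ by at most $Cr^2$. Therefore

$$\Psi(r)\le T^*(r)+Cr^2,\qquad T^*(r)\le2^n\Psi(2r)+Cr^2.$$

The first inequality shows that $\Psi(r)\to0$ uniformly in $x$.

For $x'\in\bar B(x,r)$ we have $B(x,r)\subset B(x',2r)\subset B(x,3r)$, and $T$ vanishes on a fixed fraction of $B(x,r)$. Thus $T^*(r)\le\theta T^*(3r)+Cr^2$, with $\theta<1$ depending only on $\Omega$. Iteration yields

$$\Psi(3^{-l}r/2)\le2^n\theta^l\Psi(r)+C_lr^2.$$

Fix $l$ with $2^n\theta^l\le1/2$. Then

$$\Psi(r)\le2\left[\Psi(r)-\Psi(3^{-l}r/2)\right]+Cr^2\le Cr^{2-n}\omega(\Gamma(x,r))+Cr^2.$$

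It remains to observe that $\Phi_x(r)\le C\Psi(r)+Cr$ and $r+r^2\le Cr^{2-n}\omega(\Gamma(x,r))$. □

We now dominate the potential of the large values of $\omega$ by the potential of a bounded function with small support.

**LEMMA 2.3.** *(i) $\|N(\omega1_E)\|_\infty\to0$ as $|E|\to0$.*

*(ii) Let $U\subset\Gamma$ be measurable. For large $M$ there are sets $E_M\subset\Gamma$ such that*

$$N(\omega1_{U\cap\{\omega>M\}})\le CM\,N1_{E_M}\quad\text{a.e. on }\Gamma,$$

*and $M^2|E_M|$, $M\|N1_{E_M}\|_\infty$ and $\sup_{x\in E_M}\operatorname{dist}(x,U)$ tend to zero as $M\to\infty$.*

*Proof.* Since $|\kappa'(\rho)|\le C\rho^{1-n}$, Fubini's theorem gives, for $v\ge0$,

$$\int_{\Gamma(x,r)}\kappa(|x-\xi|)v\,dS\le\kappa(r)\int_{\Gamma(x,r)}v\,dS+C\int_0^r\rho^{1-n}\int_{\Gamma(x,\rho)}v\,dS\,d\rho.$$

With $r=r_0$ we obtain $N(\omega1_E)(x)\le C\Phi_x(\delta)+C_\delta\,\omega(E)$ for every $\delta>0$, which proves (i). Since $r^{2-n}\le\kappa(r)$, Lemma 2.2 also gives

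$$\int_{\Gamma(x,r)}\kappa(|x-\xi|)v\,dS\le C\kappa(r)\int_{\Gamma(x,r)}v\,dS\qquad\text{for }v\in\{\omega,1\},\ r\le r_0. \tag{2.6}$$

For (ii) we use a stopping time argument of Calderón–Zygmund type. Let $M>\omega(\Gamma)/|\Gamma|$. For a.e. $x\in U\cap\{\omega>M\}$ there is a largest radius $r_x\in(0,\operatorname{diam}\Omega]$ with $\omega(\Gamma(x,r_x))\ge M|\Gamma(x,r_x)|$. By Vitali's lemma, we can select disjoint sets $D_i=\Gamma(x_i,r_i)$ of this family such that the sets $D_i^*=\Gamma(x_i,5r_i)$ cover almost all of $U\cap\{\omega>M\}$. Put $E_M=\bigcup_iD_i$. Maximality gives

$$M|D_i|\le\omega(D_i),\qquad \omega(\Gamma(x_i,25r_i))\le CM|D_i|.$$

Let $\kappa_i(x)=M|D_i|\,\kappa(|x-x_i|+r_i)$. Since $\kappa$ decreases,

$$\kappa_i(x)\le\min\left\{M\int_{D_i}\kappa(|x-\xi|)\,dS,\ \int_{D_i}\kappa(|x-\xi|)\,\omega\,dS\right\}.$$

On the other hand,

$$\int_{D_i^*}\kappa(|x-\xi|)(\omega+M)\,dS\le C\kappa_i(x).$$

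If $|x-x_i|\ge10r_i$, this follows from $\kappa(r/3)\le C\kappa(r)$. Otherwise $D_i^*\subset\Gamma(x,15r_i)\subset\Gamma(x_i,25r_i)$, and it follows from (2.6). Summing over $i$ and using (2.3), we find

$$N(\omega1_{U\cap\{\omega>M\}})\le CM\,N1_{E_M}\le C'N(\omega1_{E_M}).$$

Finally, $M|E_M|\le\omega(E_M)$ implies $M^2|E_M|\le\int_{E_M}\omega^2\,dS$. Hence $|E_M|\to0$, and then $M^2|E_M|\to0$ and $\sup_ir_i\to0$. Part (i) completes the proof. □

## 3. The Control Problem

The cost functional is

$$J(u)=\int_\Omega f(x,y_u)\,dx+\int_\Gamma g(x,y_u,u)\,dS.$$

As in [10], $f$ and $g$ are measurable in $x$ and of class $C^2$ in the other variables, and $f(\cdot,0)$ and $g(\cdot,0,0)$ are integrable. For $|y|,|u|\le M$, the first and second derivatives of $f$ and $g$ are bounded by functions $\psi_M^1\in L^1(\Omega)$ and $\psi_M^2\in L^1(\Gamma)$, respectively.

Let $F_1,\dots,F_m:C(\bar\Omega)\to\mathbb R$ be of class $C^2$, where $m\ge0$. Let $u_a\le u_b$ belong to $L^\infty(\Gamma)$, and put $U_{ad}=\{u\in L^\infty(\Gamma):u_a\le u\le u_b\}$. Finally, let $K\subset\Gamma$ be compact, and let $y_a,y_b\in C(K)$ satisfy $y_a<y_b$. We consider

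$$(\mathrm P)\quad\begin{cases}\text{Minimize }J(u),\quad u\in U_{ad},\\ F_j(y_u)=0,\quad 1\le j\le m_1,\\ F_j(y_u)\le0,\quad m_1<j\le m,\\ y_a(x)\le y_u(x)\le y_b(x)\quad\forall x\in K.\end{cases}$$

The problem of [10] is the case $K=\emptyset$. Local solutions are understood in the sense of $L^\infty(\Gamma)$.

Fix a feasible control $\bar u$ with state $\bar y$. Derivatives of $b,f,g$ written without arguments are evaluated at $(x,\bar y,\bar u)$. From now on $\beta=b_y$ and $\gamma=b_u$. For $h\in L^2(\Gamma)$, set

$$z_h=S(\gamma h),\qquad Q(h)=b_{yy}z_h^2+2b_{yu}z_hh+b_{uu}h^2.$$

For a real Borel measure $\mu$ on $\bar\Omega$, let $\varphi_\mu$ solve

$$-\Delta\varphi_\mu+\varphi_\mu=\mu|_\Omega\ \text{ in }\Omega,\qquad \partial_\nu\varphi_\mu=\beta\varphi_\mu+\mu|_\Gamma\ \text{ on }\Gamma.$$

According to [10, (3.4)], it belongs to $W^{1,q}(\Omega)$ for all $q<n/(n-1)$ and satisfies

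$$\int_{\bar\Omega}Sv\,d\mu=\int_\Gamma\varphi_\mu v\,dS\qquad\forall v\in L^\infty(\Gamma). \tag{3.1}$$

Let $\varphi_0$ correspond to the measure $f_y\,dx+g_y\,dS$, and let $\varphi_j$ correspond to $F_j'(\bar y)$. Write $G_0=J$ and $G_j=F_j\circ G$. By [10, Theorems 2.3, 3.1 and 3.2], these functionals are of class $C^2$, and for bounded $h$ we have $G'(\bar u)h=z_h$ and

$$G_j'(\bar u)h=\int_\Gamma d_jh\,dS,\qquad G_j''(\bar u)h^2=B_j(h)+\int_\Gamma\varphi_jQ(h)\,dS. \tag{3.2}$$

Here $d_j=\gamma\varphi_j$ and $B_j(h)=F_j''(\bar y)z_h^2$ for $j\ge1$, while

$$d_0=\gamma\varphi_0+g_u,\qquad B_0(h)=\int_\Omega f_{yy}z_h^2\,dx+\int_\Gamma\left(g_{yy}z_h^2+2g_{yu}z_hh+g_{uu}h^2\right)dS.$$

We use the first formula in (3.2) as a definition whenever $d_jh$ is integrable.

The contact sets $K_a=\{x\in K:\bar y=y_a\}$ and $K_b=\{x\in K:\bar y=y_b\}$ are compact and disjoint. Put $K_0=K_a\cup K_b$, and fix a smooth function $s$ with $|s|\le1$, $s=1$ near $K_b$ and $s=-1$ near $K_a$. We assume that there are an open set $V\subset\Gamma$ containing $K_0$ and a number $\epsilon>0$ with the following properties.

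**(H1)** $u_a+\epsilon\le\bar u\le u_b-\epsilon$ and $|\gamma|\ge\epsilon$ a.e. on $V$.

**(H2)** The functions $\psi^2_M$ and $\varphi_0,\dots,\varphi_m$ are essentially bounded on $V$. Moreover, $F_j''(\bar y)[z_k,w_k]\to0$ whenever $\{z_k\}$ and $\{w_k\}$ are bounded in $C(\bar\Omega)$ and $z_k\to0$ both in $L^2(\Gamma)$ and uniformly on compact subsets of $\bar\Omega\setminus V$.

If $K_0=\emptyset$, both hold with $V=\emptyset$. We now describe other situations that are covered.

*Example 1.* Consider the following condition on the data.

**(D)** The functions $\psi_M^1,\psi_M^2$ are constants. Each $F_j$ has one of the forms $\int_\Omega f_j(x,y)\,dx$, $\int_\Gamma f_j(x,y)\,dS$ or $f_j(y(x_j))$ with $x_j\in\Omega$. Here $f_j$ is of class $C^2$ in $y$, with first and second derivatives bounded for bounded $y$, uniformly in $x$.

Under (D), formulas (2.4) and (3.1) give $\varphi_j\in L^\infty(\Gamma)$, and (H2) holds for every $V$. In addition, all the expressions in (3.2) are defined and continuous for $h\in L^2(\Gamma)$.

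*Example 2.* If $y_a\le0\le y_b$ are constants, the maximum principle shows that the constraint $y_a\le y_u\le y_b$ in all of $\bar\Omega$ is equivalent to the one in (P) with $K=\Gamma$.

*Example 3.* Let $b(x,y,u)=b_0(x,y)+u$. If $\bar u,u_a,u_b$ are continuous, (H1) can be satisfied exactly when no control bound is active at a point of $K_0$. If there are no control bounds, every local solution $\bar u\in L^\infty(\Gamma)$ satisfies (H1) with the artificial bounds $\bar u\pm1$.

## 4. First Order Necessary Optimality Conditions

In sections 4 and 5 we assume (H1) and (H2). Put

$$I=\{0\}\cup\{j>m_1:G_j(\bar u)=0\},\qquad \mathcal R=\{\tau(u-\bar u):\tau\ge0,\ u\in U_{ad}\}.$$

A *multiplier* is a nonzero pair consisting of $\lambda=(\lambda_0,\dots,\lambda_m)$ and a measure $\mu$ supported in $K_0$, such that

$$\lambda_j\ge0\ \ (j\in I),\qquad \lambda_j=0\ \ (j>m_1,\ j\notin I),\qquad s\mu\ge0, \tag{4.1}$$

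$$\int_\Gamma d\,(u-\bar u)\,dS\ge0\quad\forall u\in U_{ad}, \tag{4.2}$$

where

$$\bar\varphi=\sum_{j=0}^m\lambda_j\varphi_j+\varphi_\mu,\qquad d=\gamma\bar\varphi+\lambda_0g_u.$$

We denote by $\mathcal M$ the set of multipliers with $|\lambda|=1$.

We first show that controls supported in $V$ can prescribe the linearized state near $K_0$. Functions on subsets of $\Gamma$ are extended by zero.

**LEMMA 4.1.** *There are an open set $W$ and a compact set $A$, with $K_0\subset W\subset A\subset V$, and a bounded linear operator $P:H^1(\Gamma)\to L^2(A)$ such that*

$$SPr=r\ \text{ on }W,\qquad \|SPr\|_\infty\le C\left(\|r\|_{H^1(\Gamma)}+\|r\|_\infty\right).$$

*Moreover, $\{z_w|_{K_0}:w\in L^\infty(V)\}$ is dense in $C(K_0)$.*

*Proof.* Choose $W$, $A$ and a smooth $\chi$ with $\chi=1$ on $W$ and $\Gamma\cap\operatorname{supp}\chi\subset\operatorname{int}A$. Define $R_0r=1_{\Gamma\setminus A}\Lambda(\chi r)$ and $R=SR_0$. Then

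$$\chi r=S(1_A\Lambda(\chi r))+Rr. \tag{4.3}$$

Let $w\in H^1(\Omega)$ be the solution with trace $\chi r$. Take $\zeta\in C_c^\infty(\mathbb R^n)$ that vanishes on $\Gamma\cap\operatorname{supp}\chi$ and equals one in an $\mathbb R^n$-neighborhood of $\overline{\Gamma\setminus A}$. The product $\zeta w$ belongs to $H_0^1(\Omega)$, and $\|\Delta(\zeta w)\|_{L^2(\Omega)}\le C\|w\|_{H^1(\Omega)}$. Nečas' theorem, applied to this product, gives

$$\|R_0r\|_2\le C\|r\|_{H^{1/2}(\Gamma)}. \tag{4.4}$$

Hence $R$ is compact on $H^1(\Gamma)$.

We claim that

$$X=\{(1-\chi)r_2+Sv:\ r_2\in H^1(\Gamma)\cap L^\infty(\Gamma),\ v\in L^\infty(A)\}$$

is dense in $H^1(\Gamma)$. Let $\xi\in H^1(\Gamma)^*$ annihilate $X$. By approximation, $\xi(r)=\xi(\chi r)$ for all $r\in H^1(\Gamma)$, and $\xi(Sv)=0$ for all $v\in L^2(A)$. Then (4.3) gives $\xi(r)=\xi(Rr)$, so $\xi\in H^{-1/2}(\Gamma)$ by (4.4). By symmetry of $S$, the function $\phi=S\xi$ vanishes on $A$. Thus $\langle\Lambda\phi,\phi\rangle=\xi(\chi\phi)=0$, and $\xi=0$.

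The range of $\mathrm{Id}-R$ is closed and has finite codimension, so it has a finite-dimensional complement contained in $X$. We can therefore write

$$r=r_1-Rr_1+(1-\chi)r_2+Sv, \tag{4.5}$$

with $r_1,r_2,v$ depending linearly on $r$ and $\|r_1\|_{H^1(\Gamma)}+\|r_2\|_\infty+\|v\|_\infty\le C\|r\|_{H^1(\Gamma)}$. Set $Pr=1_A\Lambda(\chi r_1)+v$. Then

$$SPr=\chi r_1-Rr_1+Sv=r-(1-\chi)(r_1+r_2),$$

which equals $r$ on $W$.

By (2.4), $\|\chi Rr_1\|_\infty\le C\|r\|_{H^1(\Gamma)}$. Multiplying (4.5) by $\chi$, we get $\|\chi r_1\|_\infty\le C(\|r\|_{H^1(\Gamma)}+\|r\|_\infty)$. Lemma 2.1 with $\sigma=0$ gives $|R_0r_1|\le C\|\chi r_1\|_\infty\,\omega$. Since $N\omega$ is bounded, the estimate for $SPr$ follows.

Finally, let $\sigma$ be smooth and $v=P\sigma$. By Lemma 2.1, $|v|\le C\omega$ on a neighborhood of $K_0$. Lemma 2.3(i) and (2.4) show that $S(v1_{\{|v|\le M\}})\to\sigma$ uniformly on a smaller neighborhood. As $|\gamma|\ge\epsilon$ on $V$, this proves the density assertion. □

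All multipliers will come from the next lemma. Its proof is the usual combination of separation and Brouwer's theorem.

**LEMMA 4.2.** *Let $\bar u$ be a local solution. Let $u_k\in U_{ad}$ converge to $\bar u$ in $L^\infty(\Gamma)$, and let $0<t_k\to0$, $q\in\mathbb R^{m+1}$ and $e\in C(\bar\Omega)$. Assume that*

$$G_j(u_k)=t_k^2q_j+o(t_k^2)\ \ (1\le j\le m_1),\qquad G_j(u_k)\le G_j(\bar u)+t_k^2q_j+o(t_k^2)\ \ (j\in I),$$

*and that $s\,(y_{u_k}-\bar y-t_k^2e)\le o(t_k^2)$ uniformly on a fixed neighborhood of $K_0$. Then some multiplier satisfies*

$$\sum_{j=0}^m\lambda_jq_j+\int e\,d\mu\ge0.$$

*Proof.* Write $a_j(w)=q_j+G_j'(\bar u)w$. Suppose first that the convex cone $\{(G_j'(\bar u)w)_{1\le j\le m_1}:w\in\mathcal R\}$ has empty interior. Then it lies in a hyperplane through the origin. Both normals of this hyperplane, completed by zeros, are multipliers, and one of them satisfies the inequality.

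Otherwise, let $\mathcal C$ consist of all $(\xi,\eta,\phi)\in\mathbb R^{m_1}\times\mathbb R^I\times C(K_0)$ for which some $w\in\mathcal R$ satisfies

$$\xi_j=a_j(w)\ \ (1\le j\le m_1),\qquad \eta_j>a_j(w)\ \ (j\in I),\qquad \phi>s(e+z_w)\ \text{ on }K_0.$$

This set is convex and has interior points. If $0\notin\operatorname{int}\mathcal C$, separation gives a nonzero pair $(\lambda,\mu)$ satisfying (4.1) and

$$\sum_j\lambda_ja_j(w)+\int(e+z_w)\,d\mu\ge0\qquad\forall w\in\mathcal R.$$

Scaling $w$ and using (3.1) gives (4.2), and $w=0$ gives the assertion.

Suppose that $0\in\operatorname{int}\mathcal C$. Let $\Xi$ be a small closed $\ell^1$-ball about the origin of $\mathbb R^{m_1}$. Choose elements of $\mathcal R$ corresponding to $(\xi,0,0)$ when $\xi$ is the center or a vertex of $\Xi$, and interpolate affinely in each orthant. We obtain a continuous map $w:\Xi\to\mathcal R$ and numbers $\delta,\tau>0$ with $\bar u+w(\xi)/\tau\in U_{ad}$ and

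$$a_j(w(\xi))=\xi_j\ \ (1\le j\le m_1),\qquad a_j(w(\xi))\le-\delta\ \ (j\in I),\qquad s(e+z_{w(\xi)})\le-\delta.$$

The last inequality holds on a fixed neighborhood of $K_0$. For large $k$,

$$u_k(\xi)=(1-\tau t_k^2)u_k+\tau t_k^2\left(\bar u+w(\xi)/\tau\right)=u_k+t_k^2w(\xi)+o(t_k^2)$$

belongs to $U_{ad}$. By continuous differentiability, $t_k^{-2}G_j(u_k(\xi))\to\xi_j$ uniformly on $\Xi$ for $1\le j\le m_1$. Brouwer's theorem provides $\xi_k$ such that $u_k(\xi_k)$ satisfies the equality constraints.

In the same way, $G_j(u_k(\xi_k))<G_j(\bar u)$ for $j\in I$, and $s(y_{u_k(\xi_k)}-\bar y)<0$ on a fixed neighborhood of $K_0$. All remaining constraints hold for large $k$ by uniform convergence. Since $0\in I$, this contradicts local optimality. □

Let $I_0=\{1\le j\le m:G_j(\bar u)=0\}$. The regularity assumption of [10] has the following counterpart, which we use only to obtain uniqueness and normality of the multiplier:

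$$\begin{cases}\text{there are }\epsilon'>0\text{ and }w_j\in L^\infty(\{u_a+\epsilon'\le\bar u\le u_b-\epsilon'\}),\ j\in I_0,\\ \text{with }G_i'(\bar u)w_j=\delta_{ij}\text{ for }i,j\in I_0,\text{ and }z_{w_j}=0\text{ on }K_0.\end{cases} \tag{4.6}$$

It is void if $m=0$, and it is assumption (4.1) of [10] if $K=\emptyset$.

**THEOREM 4.3.** *Assume (H1) and (H2). Every multiplier satisfies*

$$d=0\ \text{ a.e. on }V,\qquad \|\mu\|+\|\varphi_\mu\|_\infty\le C|\lambda|, \tag{4.7}$$

*and $\mu$ is determined by $\lambda$. If $\bar u$ is a local solution, then $\mathcal M\ne\emptyset$. If (4.6) holds as well, then $\mathcal M$ has exactly one element, and $\lambda_0>0$.*

*Proof.* By (4.2) and (H1), $d=0$ on $V$. Hence

$$\int z_w\,d\mu=-\sum_j\lambda_jG_j'(\bar u)w\qquad\forall w\in L^\infty(V).$$

By Lemma 4.1 this determines $\mu$. Choosing $w$ with $sz_w\ge1$ on $K_0$ gives $\|\mu\|\le C|\lambda|$. On $V$, the bound for $\varphi_\mu$ follows from $\gamma\varphi_\mu=-\sum_j\lambda_jd_j$ and (H2). On $\Gamma\setminus V$, it follows from (3.1) and (2.4).

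Existence follows from Lemma 4.2 with $u_k=\bar u$, $q=0$ and $e=0$. Under (4.6), we have $0=\int_\Gamma dw_j\,dS=\lambda_0J'(\bar u)w_j+\lambda_j$ for $j\in I_0$, which gives the last assertion. □

By (4.7) and (3.1), every sequence in $\mathcal M$ has a subsequence along which

$$\lambda^k\to\lambda,\qquad \mu^k\overset{*}{\rightharpoonup}\mu,\qquad \varphi_{\mu^k}\overset{*}{\rightharpoonup}\varphi_\mu\ \text{ in }L^\infty(\Gamma),\qquad(\lambda,\mu)\in\mathcal M. \tag{4.8}$$

## 5. Second Order Necessary Optimality Conditions

Let $\mathcal T_0$ be the convex cone of all $z\in H^1(\Gamma)$ such that $sz\le0$ a.e. in some neighborhood of $K_0$, and let $\mathcal T$ be its closure in $H^1(\Gamma)$. Every continuous $z\in H^1(\Gamma)$ with

$$z\ge0\ \text{ on }K_a,\qquad z\le0\ \text{ on }K_b \tag{5.1}$$

belongs to $\mathcal T$, because $z-\eta s\in\mathcal T_0$ for all $\eta>0$. For $n=2$ these are all the elements of $\mathcal T$.

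The *critical cone* $C_{\bar u}$ consists of all $h\in L^2(\Gamma)$ such that the functions $d_jh$ are integrable and

$$\begin{cases}h\ge0\ \text{ a.e. on }\{\bar u=u_a\},\qquad h\le0\ \text{ a.e. on }\{\bar u=u_b\},\\ G_j'(\bar u)h=0\ \ (1\le j\le m_1),\qquad G_j'(\bar u)h\le0\ \ (j\in I),\\ z_h\in\mathcal T.\end{cases} \tag{5.2}$$

We approximate critical directions in two stages. With $A$ from Lemma 4.1, let $\mathcal D$ be the convex set of all $h\in L^2(\Gamma)$ that coincide on $\Gamma\setminus A$ with an element of $\mathcal R$ and satisfy $z_h\in\mathcal T_0\cap L^\infty(\Gamma)$. The first stage is a density property in the spirit of the $n$-polyhedricity used in [19].

**LEMMA 5.1.** *Every $h\in C_{\bar u}$ is the limit in $L^2(\Gamma)$ of a sequence $h_k\in\mathcal D\cap C_{\bar u}$. If $h$ is bounded, the sequence can be chosen with $\|h_k\|_{L^\infty(\Gamma\setminus A)}+\|z_{h_k}\|_\infty$ bounded.*

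*Proof.* Write $z=z_h$, and take $\zeta_k\in\mathcal T_0$ converging to $z$ in $H^1(\Gamma)$. Let $\tau_k(r)=\min\{r^+,k,\|z\|_\infty\}$, where $\|z\|_\infty$ may be infinite, and put

$$z_k=\frac{1+s}2\left[\tau_k(\zeta_k)-\tau_k(-z)\right]+\frac{1-s}2\left[\tau_k(z)-\tau_k(-\zeta_k)\right].$$

By the continuity of truncation in $H^1(\Gamma)$, we have $z_k\to z$. Moreover, $z_k=-\tau_k(-z)$ near $K_b$ and $z_k=\tau_k(z)$ near $K_a$. Hence $z_k$ and $2z_l-z_k$ belong to $\mathcal T_0\cap L^\infty(\Gamma)$ for $k\le l$.

Let $v_k$ be the pointwise projection of $h$ onto $[k(u_a-\bar u),k(u_b-\bar u)]$. It has the sign of $h$, and $|v_k|\uparrow|h|$. Hence $v_k$ and $2v_l-v_k$ belong to $\mathcal R$ for $k\le l$. Define

$$w_k=v_k+\gamma^{-1}P(z_k-z_{v_k}).$$

By Lemma 4.1, $z_{w_k}$ is bounded and equals $z_k$ on $W$. Therefore $w_k\in\mathcal D$ and $2w_l-w_k\in\mathcal D$ for $k\le l$. By (2.2), $w_k\to h$ in $L^2(\Gamma)$. If $h$ is bounded, Lemma 4.1 also gives the asserted uniform bounds for $w_k$.

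It remains to correct the values of $\ell=(G_j'(\bar u))_{j=0}^m$. Dominated convergence and (H2) give $\ell w_k\to\ell h$. Choose a basis $\{\ell(w_{k_i}-h)\}_i$ of the span of all the vectors $\ell(w_k-h)$. For large $l$, the vectors $\ell(w_{k_i}-w_l)$ also form a basis of this space. Thus

$$\ell(h-w_l)=\sum_ic_{il}\,\ell(w_{k_i}-w_l),\qquad c_{il}\to0\ \text{ as }l\to\infty.$$

For large $l$, the function $h_l=w_l+\sum_ic_{il}(w_{k_i}-w_l)$ is a convex combination of $w_l$, the $w_{k_i}$ and the $2w_l-w_{k_i}$. It satisfies $\ell h_l=\ell h$ and has all the required properties. □

The second stage produces bounded directions, and the rate $o(1/M)$ is essential. We use the bounded penalization of Lewy and Stampacchia [17], an $L^1$ estimate of the type of Brezis and Strauss [6], and Lemma 2.3. Fix compact sets $A_1,A_2$ with $A\subset\operatorname{int}A_1$, $A_1\subset\operatorname{int}A_2$ and $A_2\subset V$.

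**LEMMA 5.2.** *For every $h\in\mathcal D$ there are $h_M\in L^\infty(\Gamma)$, equal to $h$ outside $A_2$, such that, as $M\to\infty$,*

$$\|h_M\|_\infty=O(M),\qquad \|h_M-h\|_1=o(1/M),\qquad \|h_M-h\|_2\to0, \tag{5.3}$$

$$\|z_{h_M}\|_\infty\le\|z_h\|_\infty+1+o(1),\qquad s\,z_{h_M}\le o(1/M). \tag{5.4}$$

*The last inequality holds uniformly on a neighborhood of $K_0$ that does not depend on $M$.*

*Proof.* Write $z=z_h$, $v=\partial_\nu z=\beta z+\gamma h$ and $L=\|z\|_\infty+1$. Let $v^M$ be the pointwise projection of $v$ onto $[-M,M]$, and put $r=v^M-v$. Since $v$ is bounded outside $A$, the function $r$ is supported in $A$ for large $M$. Also,

$$\|r\|_1\le\frac1M\int_{\{|v|>M\}}v^2\,dS=o(1/M). \tag{5.5}$$

Choose open neighborhoods $U_a,U_b\subset W$ of $K_a,K_b$ with disjoint closures, such that $z\ge0$ on $U_a$ and $z\le0$ on $U_b$. Choose smaller neighborhoods $O_a,O_b$ with $\overline{O_a}\subset U_a$ and $\overline{O_b}\subset U_b$. Take smooth functions $-L\le\sigma_a\le0\le\sigma_b\le L$ with

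$$\sigma_a=0\text{ on }O_a,\quad \sigma_a=-L\text{ outside }U_a,\qquad \sigma_b=0\text{ on }O_b,\quad \sigma_b=L\text{ outside }U_b.$$

Then $\sigma_a\le z\le\sigma_b$ on $\Gamma$.

*Step 1: a penalized obstacle problem.* Put $\vartheta(\rho)=\min\{M^2\rho^+,1\}$, $p_b=(v^M-\partial_\nu\sigma_b)^+$ and $p_a=(\partial_\nu\sigma_a-v^M)^+$. Let $w\in H^1(\Omega)$ solve $-\Delta w+w=0$ with

$$\partial_\nu w=v^M-\xi,\qquad \xi=p_b\,\vartheta(w-\sigma_b)-p_a\,\vartheta(\sigma_a-w).$$

A solution exists because this is the Euler equation of a continuous, convex and coercive functional.

At each point, at most one of the two terms of $\xi$ is nonzero. So $\partial_\nu w$ is pointwise a convex combination of $v^M$ and one of $\partial_\nu\sigma_a,\partial_\nu\sigma_b$. Lemma 2.1 gives

$$|\partial_\nu w|\le\max\{M,C\omega\}. \tag{5.6}$$

Where $w>\sigma_b+M^{-2}$ on $\Gamma$, we have $\partial_\nu(w-\sigma_b)\le0$. Testing the equation for $w-\sigma_b$ with $(w-\sigma_b-M^{-2})^+$, and arguing symmetrically for $\sigma_a$, we obtain

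$$\sigma_a-M^{-2}\le w\le\sigma_b+M^{-2}. \tag{5.7}$$

Next, $\partial_\nu(w-z)+\xi=r$, and $\xi$ has the sign of $w-z$ wherever $\xi\ne0$. Testing with Lipschitz approximations of $\operatorname{sign}(w-z)$ gives $\|\xi\|_1\le\|r\|_1$. Testing the equations for $\pm(w-z)-N|r|$ with their positive parts gives $|w-z|\le N|r|$. By (2.4), it follows that $|w-z|<1$ on $\Gamma\setminus A_1$ for large $M$, so $\xi=0$ there. Thus

$$\partial_\nu w=v\ \text{ outside }A_1,\qquad \|\partial_\nu w-v\|_1=o(1/M). \tag{5.8}$$

*Step 2: removal of the unbounded part.* Let $Z=A_1\cap\{\omega>M\}$. Let $E_a,E_b$ be the sets given by Lemma 2.3(ii) for $U_a,U_b$. They lie in $A_1$ for large $M$. On $Z$ we have $|\partial_\nu w|\le C\omega$. Hence there is $C_1$, independent of $M$, such that

$$N(1_{Z\cap U_i}|\partial_\nu w|)\le C_1M\,N1_{E_i},\qquad i=a,b. \tag{5.9}$$

Define

$$\tilde v=\partial_\nu w-1_Z\partial_\nu w-C_1M1_{E_b}+C_1M1_{E_a},\qquad \tilde z=N\tilde v.$$

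By Lemma 2.3 and the argument of (5.5), each of the last three terms of $\tilde v$ has $L^1$ norm $o(1/M)$, and its potential tends to zero uniformly. Together with (5.6)–(5.8), this shows that $\tilde v=v$ outside $A_1$ and

$$\|\tilde v\|_\infty=O(M),\qquad \|\tilde v-v\|_1=o(1/M),\qquad \|\tilde z\|_\infty\le L+o(1).$$

On $O_b$, inequalities (5.7) and (5.9) give

$$\tilde z\le M^{-2}+N(1_{Z\setminus U_b}|\partial_\nu w|)+C_1M\,N1_{E_a}.$$

The sets $Z\setminus U_b$ and $E_a$ stay at a positive distance from $O_b$. By (2.4), $\tilde z\le o(1/M)$ on $O_b$. Symmetrically, $-\tilde z\le o(1/M)$ on $O_a$.

*Step 3: return to controls.* By (2.4), $\tilde z-z=N(\tilde v-v)$ is $o(1/M)$ in $L^1(\Gamma)$ and in $L^\infty(\Gamma\setminus A_2)$. Set

$$h_M=h+1_{A_2}\gamma^{-1}\Lambda(\tilde z-z).$$

On $A_2$ we have $\gamma h_M=\tilde v-\beta\tilde z$, and the first two assertions of (5.3) follow. Moreover,

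$$z_{h_M}-\tilde z=S\left(1_{\Gamma\setminus A_2}\beta(\tilde z-z)\right)=o(1/M)$$

uniformly, which proves (5.4). Finally, let $h^M$ be the projection of $h$ onto $[-M,M]$. Then $h^M\to h$ in $L^2(\Gamma)$, and

$$\|h_M-h^M\|_2^2\le\|h_M-h^M\|_\infty\|h_M-h^M\|_1=O(M)\,o(1/M)\to0.\qquad\square$$

For a multiplier $(\lambda,\mu)$, the second derivative of the Lagrange function is

$$\begin{aligned}\mathcal H_{\lambda,\mu}(h)={}&\lambda_0\int_\Omega f_{yy}z_h^2\,dx+\lambda_0\int_\Gamma\left(g_{yy}z_h^2+2g_{yu}z_hh+g_{uu}h^2\right)dS\\&+\int_\Gamma\bar\varphi\left(b_{yy}z_h^2+2b_{yu}z_hh+b_{uu}h^2\right)dS+\sum_{j=1}^m\lambda_jF_j''(\bar y)z_h^2.\end{aligned}$$

We can now state the main result.

**THEOREM 5.3.** *Let $\bar u$ be a local solution of* (P) *satisfying (H1) and (H2). Let $h\in C_{\bar u}$, and assume that $h\in L^\infty(\Gamma)$ or that (D) holds. Then there is $(\lambda,\mu)\in\mathcal M$ such that*

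$$\mathcal H_{\lambda,\mu}(h)\ge0. \tag{5.10}$$

*If (4.6) also holds, in particular if $m=0$, there is exactly one multiplier with $\lambda_0=1$, and it satisfies (5.10) for all these directions.*

The pointwise state constraints enter (5.10) only through the adjoint state. For $K=\emptyset$, the directions admitted in [10, Theorem 5.2] satisfy $J'(\bar u)h=0$ and (5.2), so the last assertion contains that theorem.

In the proof we compare $\bar u$ with controls $\bar u+th_M+t^2c_M$. The step $t$ is small compared with $1/M$, so that these controls converge uniformly. It is large compared with the errors of Lemma 5.2, so that these errors do not contribute at second order. The term $c_M$ cancels the nonlinearity of $b$ on $V$.

*Proof.* First let $h\in\mathcal D\cap C_{\bar u}$, possibly unbounded. Take $h_M$ from Lemma 5.2, and write $z_M=z_{h_M}$. Choose $0<\epsilon_M\to0$ such that the terms $o(1/M)$ in (5.3) and (5.4) are at most $\epsilon_M/M$, and put $t=t_M=\sqrt{\epsilon_M}/M$. Then

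$$t\|h_M\|_\infty\to0,\qquad \|h_M-h\|_1=o(t),\qquad sz_M\le o(t)\ \text{ near }K_0. \tag{5.11}$$

The functions $z_M$ are bounded in $C(\bar\Omega)$, and the numbers $B_j(h_M)$ are bounded by (H2). Passing to a sequence of values of $M$, we may assume that $h_M\to h$ and $z_M\to z_h$ a.e. on $\Gamma$, that $|h_M|\le H$ for some $H\in L^2(\Gamma)$, and that $B_j(h_M)\to\bar B_j$.

For $x\in\Gamma$ and $c\in\mathbb R$, consider

$$\rho_M(x,c)=t^{-2}\left[b(x,\bar y+tz_M,\bar u+th_M+t^2c)-b(x,\bar y,\bar u)-t(\beta z_M+\gamma h_M)\right].$$

Taylor's formula gives $|\rho_M(\cdot,0)|\le C(1+h_M^2)$ and $\rho_M(\cdot,0)\to Q(h)/2$ a.e. There is $\delta>0$ such that $|\partial_c\rho_M-\gamma|\le\epsilon/2$ for $t^2|c|\le\delta$ and large $M$. By (H1) and (5.11), for a.e. $x\in V$ the function $\rho_M(x,\cdot)$ has a unique zero $c_M(x)$ in this interval. This zero depends measurably on $x$, and

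$$|c_M|\le C(1+h_M^2),\qquad c_M\to-\frac{Q(h)}{2\gamma}\quad\text{a.e. on }V.$$

Put $c_M=0$ outside $V$ and $u_M=\bar u+th_M+t^2c_M$. Then $u_M\to\bar u$ in $L^\infty(\Gamma)$. For large $M$ we have $u_M\in U_{ad}$: on $V$ this follows from (H1), and outside $V$ from the definition of $\mathcal D$.

Write $y_{u_M}=\bar y+tz_M+t^2e_M$. Subtracting the equations and using the mean value theorem, we get

$$\Lambda e_M=(\beta_M-\beta)e_M+1_{\Gamma\setminus V}\,\rho_M(\cdot,0),\qquad \|\beta_M-\beta\|_\infty\to0.$$

The last term of the equation is uniformly bounded and converges a.e., hence in every $L^p(\Gamma)$ with $p<\infty$. Therefore

$$e_M\to e:=\tfrac12S\left(1_{\Gamma\setminus V}Q(h)\right)\quad\text{in }C(\bar\Omega).$$

By (5.11), $s(y_{u_M}-\bar y-t^2e)\le o(t^2)$ on a fixed neighborhood of $K_0$.

Next we expand $F_j$, $f$ and $g$ to second order. The increments of the state and of the control are $t(z_M+te_M)$ and $t(h_M+tc_M)$. Here $z_M+te_M$ is bounded in $C(\bar\Omega)$, and $|tc_M|\le o(1)(1+H)$. After division by $t^2$, the second order terms of $g$ are dominated by $C(1+H^2)$ on $V$, and by an integrable function outside $V$. Dominated convergence and (3.1) give

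$$G_j(u_M)=G_j(\bar u)+tG_j'(\bar u)h_M+t^2q_j+o(t^2),$$

$$2q_j=\bar B_j+\int_{\Gamma\setminus V}\varphi_jQ(h)\,dS-\delta_{j0}\int_V\frac{g_u}\gamma\,Q(h)\,dS.$$

Since $d_j$ is bounded on $V$, (5.11) implies $G_j'(\bar u)h_M=G_j'(\bar u)h+o(t)$. As $h$ is critical, Lemma 4.2 applies. By (4.7), we can normalize the resulting multiplier so that it belongs to $\mathcal M$, and we have $-\lambda_0g_u/\gamma=\bar\varphi$ on $V$. Using (3.1) once more, we conclude that

$$0\le2\sum_j\lambda_jq_j+2\int e\,d\mu=\sum_j\lambda_j\bar B_j+\int_\Gamma\bar\varphi\,Q(h)\,dS=\lim_M\mathcal H_{\lambda,\mu}(h_M). \tag{5.12}$$

Now let $h$ be as in the theorem. Apply (5.12) to each direction $h_k$ of Lemma 5.1, and choose $M$ large, depending on $k$. We obtain $\hat h_k\in L^\infty(\Gamma)$ and $(\lambda^k,\mu^k)\in\mathcal M$ such that $\hat h_k=h_k$ outside $A_2$ and

$$\hat h_k\to h\ \text{ in }L^2(\Gamma),\qquad \|z_{\hat h_k}\|_\infty\le\|z_{h_k}\|_\infty+2,\qquad \mathcal H_{\lambda^k,\mu^k}(\hat h_k)\ge-\frac1k.$$

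We claim that $G_j''(\bar u)\hat h_k^2\to G_j''(\bar u)h^2$. Under (D), this is continuity in $L^2(\Gamma)$. If $h$ is bounded, then $\hat h_k$ is uniformly bounded outside $A_2$, and $z_{\hat h_k}$ is bounded in $C(\bar\Omega)$. Split $\hat h_k-h$ into its parts on $A_2$ and outside $A_2$. The first tends to zero in $L^1(\Gamma)$, and the second in every $L^p(\Gamma)$ with $p<\infty$. By (2.4), $z_{\hat h_k}\to z_h$ uniformly on compact subsets of $\bar\Omega\setminus V$; the convergence also holds in $L^2(\Gamma)$. The claim follows from (H2), (3.2) and dominated convergence.

In both cases, $Q(\hat h_k)\to Q(h)$ in $L^1(\Gamma)$. By (4.8) we can pass to the limit, along a subsequence, in

$$\sum_j\lambda_j^kG_j''(\bar u)\hat h_k^2+\int_\Gamma\varphi_{\mu^k}Q(\hat h_k)\,dS\ge-\frac1k.$$

This proves (5.10). The last assertion follows from Theorem 4.3. □

## 6. Sharpness of the Conditions

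We call $\bar u$ *normal* if every multiplier has $\lambda_0>0$. Under (H1) and (H2), this holds if (4.6) does, and in particular if $m=0$. For the following class of problems, Theorem 5.3 leaves no gap.

**THEOREM 6.1.** *Assume (D). Let $b$ be affine in $u$, and let $g_{uu}(x,y,u)\ge\alpha_0>0$ for all arguments. Let $\bar u$ be feasible and normal, and suppose that (H1) holds. Then the following statements are equivalent.*

*(i) There are $\alpha,\delta>0$ such that $J(u)\ge J(\bar u)+\frac\alpha2\|u-\bar u\|_2^2$ for all feasible $u$ with $\|u-\bar u\|_2\le\delta$.*

*(ii) The same holds for all feasible $u$ with $\|u-\bar u\|_\infty\le\delta$.*

*(iii) $\mathcal M\neq\emptyset$, and for every $h\in C_{\bar u}\setminus\{0\}$ there is $(\lambda,\mu)\in\mathcal M$ with $\mathcal H_{\lambda,\mu}(h)>0$.*

*Proof.* Clearly (i) implies (ii). Under (ii), $\bar u$ remains a local solution when $g$ is replaced by $g-\frac\alpha2(u-\bar u)^2$. This changes neither $\mathcal M$ nor $C_{\bar u}$. Theorem 5.3 gives, for each critical $h$, a multiplier with $\mathcal H_{\lambda,\mu}(h)\ge\alpha\lambda_0\|h\|_2^2$. Hence (iii) holds.

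For the remaining implication we use the standard contradiction argument; cf. [9]. Suppose that (iii) holds and (i) fails. Then there are feasible controls $u_k=\bar u+t_kh_k$ with $\|h_k\|_2=1$, $0<t_k\to0$ and $J(u_k)\le J(\bar u)+t_k^2/k$. We may assume that $h_k\rightharpoonup h$ in $L^2(\Gamma)$ and $u_k\to\bar u$ a.e.

The function $z_k=(y_{u_k}-\bar y)/t_k$ satisfies $\partial_\nu z_k=\beta_kz_k+\gamma h_k$ with some $\beta_k\le0$. Hence $|y_{u_k}-\bar y|\le CN|u_k-\bar u|$. This tends to zero uniformly, because $U_{ad}$ is bounded in $L^\infty(\Gamma)$. Consequently $\beta_k\to\beta$ boundedly a.e. By (2.2), $z_k\rightharpoonup z_h$ in $H^1(\Gamma)$. Therefore $z_k\to z_h$ in $H^1(\Omega)$ and pointwise in $\Omega$. Each $z_k$ satisfies (5.1), so $z_h\in\mathcal T$.

Taylor's formula gives $\Lambda z_k=\gamma h_k+\frac{t_k}2Q_k$, where $Q_k\rightharpoonup Q(h)$ in $L^1(\Gamma)$ because $b_{uu}=0$. Using (3.1) and the boundedness of the adjoint states on $\Gamma$, we obtain

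$$G_j(u_k)-G_j(\bar u)=t_kG_j'(\bar u)h_k+\frac{t_k^2}2\left[G_j''(\bar u)h^2+\delta_{j0}\,r_k+o(1)\right]$$

and, for every multiplier,

$$\int(y_{u_k}-\bar y)\,d\mu=t_k\int_\Gamma\gamma\varphi_\mu h_k\,dS+\frac{t_k^2}2\left[\int_\Gamma\varphi_\mu Q(h)\,dS+o(1)\right].$$

Here $r_k=\int_\Gamma(\theta_kh_k^2-g_{uu}h^2)\,dS$, where $\theta_k\ge\alpha_0$ and $\theta_k\to g_{uu}$ boundedly a.e. Since $\sqrt{\theta_k}\,h_k\rightharpoonup\sqrt{g_{uu}}\,h$, we have $\liminf r_k\ge0$.

The sign conditions in (5.2) pass to the weak limit, so the first expansion shows that $h\in C_{\bar u}$. Multiply it by $\lambda_j$, sum over $j$, and add the second expansion. Feasibility, (4.1) and (4.2) yield

$$\mathcal H_{\lambda,\mu}(h)+\lambda_0\limsup_kr_k\le0\qquad\forall(\lambda,\mu)\in\mathcal M.$$

By (iii), $h=0$. But then $r_k\ge\alpha_0$, which contradicts $\lambda_0>0$. □

Finally, we show that neither requirement in (H1) can be omitted from Theorem 5.3, even if the multiplier is unique and normal.

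*Example 4.* Let $\Omega$ be the unit disk, parametrize $\Gamma$ by $\theta\in(-\pi,\pi]$, and take $b=u$ and $m=0$. On $\Gamma$ we have $y_u=\mathcal N*u$, where the kernel $\mathcal N$ is even, positive, smooth away from $0$ and unbounded at $0$. Fix $\theta_0>0$ so small that $\mathcal N$ is not constant on $\Gamma_1=\{|\theta|\ge2\theta_0\}$. Put

$$-u_a=u_b=1_{\Gamma_1},\qquad K=\{|\theta|\le\theta_0\},\qquad y_a=-1,\qquad y_b(\theta)=\theta^4.$$

For $u$ supported in $\Gamma_1$, write $p=y_u(0)=\int_{\Gamma_1}\mathcal Nu\,d\theta$ and $q=y_u'(0)$. There is $C_0$ such that

$$|p|+|q|\le C_0\|u\|_2,\qquad |y_u(\theta)-p-q\theta|\le C_0\|u\|_2\,\theta^2\quad\text{on }K.$$

For $0<\eta\le\min\{\theta_0,1/(24C_0^2)\}$, consider

$$J(u)=\frac12\|u\|_2^2-\int_{\Gamma_1}\mathcal Nu\,d\theta-\eta^{-4}\int_{-\eta}^\eta y_u^2\,d\theta.$$

These data satisfy (D). Let $u$ be feasible, with $\|u\|_2$ small. The state constraint at $\theta=24q/\eta$ gives $-p\ge12q^2/\eta$. Hence

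$$\eta^{-4}\int_{-\eta}^\eta y_u^2\,d\theta\le6\eta^{-3}p^2+6\eta^{-1}q^2+6\eta C_0^2\|u\|_2^2\le-p+\frac14\|u\|_2^2.$$

Thus $J(u)\ge\frac14\|u\|_2^2$, and $\bar u=0$ is a local solution with quadratic growth. Its contact set is $\{0\}$. Condition (4.2) on $\Gamma_1$ shows that the only multiplier, up to scaling, is $\lambda_0=1$, $\mu=\delta_0$.

The bounded odd function $h=\mathcal N'1_{\Gamma_1}$ satisfies $z_h(0)=0$ and $z_h'(0)=-\|h\|_2^2\ne0$. It is critical, but

$$\mathcal H_{1,\delta_0}(h)=\|h\|_2^2-2\eta^{-4}\int_{-\eta}^\eta z_h^2\,d\theta=-\frac4{3\eta}\|h\|_2^4+O(1)<0$$

for small $\eta$. Here $\gamma=1$, and only the first requirement in (H1) fails. With $b=1_{\Gamma_1}u$ and $-u_a=u_b=1$, the same computation applies, and only the second requirement fails.
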